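# The Price of Exact Aggregation: Perpetual Drift in Federated Fine-tuning with Low-rank Gram Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the clients' low-rank factors in federated fine-tuning gives the wrong average model. FLoRG averages their Gram matrices instead, and uses Procrustes alignment to stop the factor from drifting between rounds. We ask whether the model then comes to rest. We show that it need not, and that no better server can repair this. For every $\lambda<1$, there is a two-client least-squares problem with $5\times5$ Gram matrices of rank two on which every server that reduces the avoidable error of factor averaging by the factor $\lambda$ circles the set of minimizers forever. This holds with exact gradients, one local step and arbitrarily small constant learning rates. The threshold is sharp, since factor averaging itself converges. We also determine the drift of FLoRG. At rank one it is a gradient field. At every higher rank, each polynomial vector field on a sphere occurs exactly. Non-convergence persists without any rank truncation, and then it can occur from almost every initialization.

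## 1 Introduction

Low-rank adaptation (LoRA) (Hu et al., 2022) trains a small factorized correction to a frozen weight matrix. In federated fine-tuning, each client trains its own copy and a server merges the copies. The simplest server averages the factors, which gives a model different from the average of the clients' models. Removing this *aggregation error* is the aim of many recent methods.

FLoRG (Meng et al., 2026) does so with a single factor $A$ and the correction $LA^\top AR$. Its server averages the Gram matrices $A^\top A$, factorizes the average, and aligns the new factor with the old one. The alignment targets a second error, the *decomposition drift* caused by the freedom to rotate a factor.

Both remedies are designed for one round, and bounds on the gradient norm do not say whether the iterates settle. When many models fit the data equally well, the model can keep changing while its gradient stays small. We therefore study the following question: *Once the aggregation error is removed and the factors are aligned, does the model stop drifting?*

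The question has three parts. (i) *How does Gram aggregation move the model among the minimizers?* (ii) *Can another server stop this motion while keeping some of the gain in accuracy?* (iii) *Is the motion caused by rank truncation or by special initializations?* Our contributions are as follows.

- We derive the differential equation followed by the model after the loss has nearly reached its minimum. It is the same for every server that eliminates the avoidable aggregation error (Theorem 1).
- We prove a sharp incompatibility between accuracy and convergence. Improving on factor averaging by any constant factor forces perpetual motion on an explicit problem. The server may use memory, randomness and full knowledge of the losses (Theorem 2).
- We show that the drift is a gradient field at rank one and can be any polynomial field on a sphere at higher rank (Theorem 3).
- We obtain non-convergence from almost every initialization in a setting where FLoRG returns the exact average in every round (Theorem 4).

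## 2 Related Works

**Aggregation in Federated LoRA:** Yan et al. (2024) and Bai et al. (2024) average the products of the factors and then refactorize. Zhang et al. (2026) align the clients' factors before averaging them. Sun et al. (2024) freeze one factor, and Singhal et al. (2024) move a residual into the frozen weights; these two designs lie outside our model. Procrustes alignment can accumulate a rotation of the factor through holonomy (see Dalla Riva, 2026). The drift studied here changes the Gram matrix, so no choice of factor removes it.

**Motion along Minimizers:** Following Katzenberger (1991), Li et al. (2022) describe stochastic gradient descent near a manifold of minimizers on the time scale $\eta^{-2}$, and Gu et al. (2023) treat local SGD. Our tracking argument is a deterministic version of this method, combined with the pseudo-trajectory viewpoint of Benaïm (1999). The gradient term created by multiple local steps is known (Dandi et al., 2022).

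**Non-convergent Training:** The closest results are two cycling examples. Damian et al. (2021) exhibit cycling of minibatch SGD numerically. Charles and Rush (2022) construct closed orbits of the federated averaging field using nonconvex losses and many local steps. Our losses are convex quadratics in the model, one deterministic local step suffices, and the lower bound covers all servers of a given accuracy. The construction for Theorem 4 was suggested by the selection–mutation equation, whose limit cycles were found by Hofbauer (1985). Realizing prescribed dynamics within a restricted class follows the example of Smale (1976).

## 3 Methodology

### 3.1 FLoRG and Accurate Servers

The model is $W^0+LQR$, where $L,R$ are fixed and semi-orthogonal, $Q=A^\top A$, and $A\in\mathbb R^{r\times k}$. The model and $Q$ determine each other, so we write the loss of client $n$ as $f_n(Q)$. Put $g_n(A)=f_n(A^\top A)$ and $g=\frac1N\sum_{n=1}^N g_n$. Matrix norms and inner products are Frobenius. A round with learning rate $\eta$ has three steps.

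**(i) Local Update:** Starting from $A$, client $n$ takes $K\ge1$ gradient steps on $g_n$ and returns $A_n$. The algorithm of Meng et al. has $K=1$.

**(ii) Aggregation:** The exact aggregate is $\bar Q=\frac1N\sum_nA_n^\top A_n$. *Factor averaging* uses $\bar A=\frac1N\sum_nA_n$ instead.

**(iii) Decomposition and Alignment:** FLoRG writes $\bar Q=\tilde A^\top\tilde A$ and multiplies $\tilde A$ by the polar factor of $A\tilde A^\top$. Its output is therefore

$$A^{F}=\mathsf P(A,\bar Q),\qquad \mathsf P(A,Q')=(AQ'A^\top)^{-1/2}AQ'. \tag{1}$$

If $\bar Q$ has rank $r$, then $A^F$ is a factor of $\bar Q$. At higher rank, $(A^F)^\top A^F$ is a Nyström approximation of $\bar Q$. Some error is then unavoidable for any server, so we measure the avoidable part,

$$\mathcal E(Q')=\|Q'-\bar Q\|^2-\min_{Q''\succeq0,\ \operatorname{rank}Q''\le r}\|Q''-\bar Q\|^2 .$$

**Definition 1.** A server is *$\lambda$-accurate* if in each round it broadcasts a factor of some $Q'\succeq0$ of rank at most $r$ such that

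$$\mathcal E(Q')\le\lambda^2\,\mathcal E(\bar A^\top\bar A)+o(\eta^4).$$

The remainder must be uniform over all histories and over $A$ in compact sets of rank-$r$ matrices.

Factor averaging is $1$-accurate. Best rank-$r$ truncation is $0$-accurate, and so is FLoRG by Lemma 1. For $\lambda\le1$, the definition also covers every server that achieves $\|Q'-\bar Q\|\le\lambda\|\bar A^\top\bar A-\bar Q\|$.

Replacing $A$ by $OA$ with $O$ orthogonal replaces each $A_n$ by $OA_n$. This changes neither $\bar Q$ nor $\bar A^\top\bar A$. We may therefore represent the iterates $Q^t$ of any server by the aligned factors $A^{t+1}=\mathsf P(A^t,Q^{t+1})$.

### 3.2 Theoretical Analysis

We use two assumptions, and verify both for every instance we construct.

**Assumption 1.** (Least Squares) *Each loss has the form $f_n(Q)=\frac14\|\mathcal L_nQ-b_n\|^2$, with $\mathcal L_n$ linear on symmetric matrices.*

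Put $H_n=\mathcal L_n^*(\mathcal L_nQ-b_n)$ and $H=\frac1N\sum_nH_n$, so that $\nabla g_n=AH_n$. The symmetric minimizers of $\sum_nf_n$ form an affine space $\mathcal S$ with direction space $U=\bigcap_n\ker\mathcal L_n$. On $\mathcal S$ we have $H=0$, and each $H_n$ is a constant element of $U^\perp$.

**Assumption 2.** (Regular Solutions) *The set $\mathcal M=\{A:\operatorname{rank}A=r,\ A^\top A\in\mathcal S\}$ is a nonempty submanifold with tangent spaces $\{X:A^\top X+X^\top A\in U\}$.*

Let $\mathcal B$ be the set of rank-$r$ matrices from which the gradient flow of $g$ converges to a point of $\mathcal M$. It contains a neighborhood of $\mathcal M$. For $A^1\in\mathcal B$, denote the limit by $A^\infty$.

A statement holds *for small schedules* if there is $\eta_0>0$ such that it holds whenever $0<\eta_t\le\eta_0$ and $\sum_t\eta_t=\infty$. Here $\eta_0$ may depend on the instance, $K$, the server, $A^1$ and the stated tolerances. The *slow time* is $\tau_t=\sum_{j<t}\eta_j^2$.

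Let $N_A$ be the orthogonal projector onto $\ker A$. Call $X$ *horizontal* if $AX^\top$ is symmetric, that is, if $X$ is orthogonal to all infinitesimal rotations of $A$. At rank $r$, the map $X\mapsto A^\top X+X^\top A$ is a bijection from horizontal matrices to symmetric $\Delta$ with $N_A\Delta N_A=0$ (see Massart and Absil, 2020). Define

$$\Phi=\frac1N\sum_n(H_n-H)Q(H_n-H),\qquad \Phi_A=\Phi-N_A\Phi N_A,\qquad \rho=\frac1{2N}\sum_n\|\nabla g_n\|^2 .$$

Let $D$ be the horizontal solution of $A^\top D+D^\top A=\Phi_A$. For symmetric $\Lambda$ with $N_A\Lambda N_A=0$, it satisfies

$$\langle D,A\Lambda\rangle=\tfrac12\langle\Phi_A,\Lambda\rangle=\tfrac12\langle\Phi,\Lambda\rangle. \tag{2}$$

Put $Z=K^2D+\binom K2\nabla\rho$. The *drift field* $V$ is the orthogonal projection of $Z$ onto the tangent spaces of $\mathcal M$, and $\varphi_\tau$ denotes its flow. Since $g$ and $\rho$ are rotation invariant, $\nabla g$, $\nabla\rho$, $Z$ and $V$ are all horizontal.

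The next two lemmas are proved in Appendices A.1 and A.2.

**Lemma 1.** *Uniformly on compact sets of rank-$r$ matrices,*

$$\bar A=A-K\eta\nabla g+\tbinom K2\eta^2\nabla\rho+O(\eta^3),\qquad A^F=\bar A+K^2\eta^2D+O(\eta^3).$$

*FLoRG is $0$-accurate. The aligned output of any $\lambda$-accurate server is $A-K\eta\nabla g+\eta^2Y$, where $Y=Z+\Xi$ is bounded and*

$$\|A^\top\Xi+\Xi^\top A\|\le\lambda K^2\|\Phi_A\|+o(1). \tag{3}$$

*If $\lambda=0$, then $\Xi=o(1)$.*

**Lemma 2.** *Consider any $\lambda$-accurate server.*

*(a) Let $A^1\in\mathcal B$ and $\varepsilon>0$. For small schedules, some round $t_0$ has $\tau_{t_0}\le\varepsilon$ and $\|A^{t_0}-A^\infty\|\le\varepsilon$.*

*(b) Near a compact subset of $\mathcal M$, let $p^t$ be the point of $\mathcal M$ nearest to $A^t$, and let $e_t=g(A^t)-\min g$. Then $e_t\asymp\|A^t-p^t\|^2$. For small $\eta_t$ and constants $c,C>0$,*

$$e_{t+1}\le(1-c\eta_t)e_t+C\eta_t^3,\qquad p^{t+1}-p^t=\eta_t^2\operatorname{Proj}_{T_{p^t}\mathcal M}Y_t+O(\eta_te_t+\eta_t^3). \tag{4}$$

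A *trapping set* is a compact $\mathcal R\subset\mathcal M$ that $\varphi_\tau$ maps into its relative interior for all $\tau>0$. If $\mathcal M$ is compact, it is itself a trapping set. The four theorems below are proved in Appendices A.3 to A.7.

**Theorem 1.** (Drift Law) *Consider a $0$-accurate server and $A^1\in\mathcal B$. Suppose the drift orbit of $A^\infty$ reaches the interior of a trapping set $\mathcal R$. Fix $\varepsilon,T>0$. For small schedules, there is a round $t_0$ as in Lemma 2(a) such that*

$$\|A^a-p^a\|\le\varepsilon,\qquad\|p^b-\varphi_{\tau_b-\tau_a}(p^a)\|\le\varepsilon$$

*whenever $t_0\le a\le b$ and $\tau_b-\tau_a\le T$. If $V$ has no zero in $\mathcal R$, then $Q^t$ fails to converge for small schedules with $\sum_t\eta_t^2=\infty$.*

For $K=1$, factor averaging is gradient descent on $g$, and the whole drift comes from the term $D$ that corrects its aggregation error. Our main result says that even a partial correction is incompatible with convergence.

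**Theorem 2.** (Sharp Accuracy Threshold) *Let $r\ge2$ and $0\le\lambda<1$. There is a two-client instance with $k=r+3$ whose optimal Gram matrices form a circle. For every $K$, every $\lambda$-accurate server, every $A^1\in\mathcal B$ and small schedules, the following hold.*

*(a) If $\sum_t\eta_t^2=\infty$, then $Q^t$ winds around the circle infinitely often. If also $\eta_t\to0$, the loss tends to its minimum and every point of the circle is a limit point of $Q^t$.*

*(b) If $\sum_t\eta_t^2<\infty$, then $Q^t$ converges.*

*In contrast, for $K=1$, $A^1\in\mathcal B$ and small schedules, factor averaging converges to a minimizer on every instance satisfying Assumptions 1 and 2.*

Part (a) includes constant learning rates and the schedule $\eta_t\propto t^{-1/2}$. We next determine how complicated the drift can be.

**Theorem 3.** (Rank Dichotomy)

*(a) If $r=1$, then $V$ is the gradient on $\mathcal M$ of $K^2\kappa/(4\|A\|^2)+\binom K2\rho$, where $\kappa=\frac1N\sum_n\langle H_n,Q\rangle^2$ is constant on $\mathcal S$. In particular, $V$ has no nonconstant periodic orbit.*

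*(b) Let $r\ge2$, and let $F$ be a polynomial vector field tangent to the unit sphere $S^d$. There is a two-client instance whose optimal Gram matrices are smoothly parameterized by $z\in S^d$, and whose drift is exactly $\dot z=K^2F(z)$ for every $K$.*

Finally, we remove the rank mismatch. When $r=k$, FLoRG returns $Q^{t+1}=\bar Q$ exactly. Below, $\tanh$ acts coordinatewise.

**Theorem 4.** (Drift without Truncation) *Fix $K$ and $\varepsilon>0$. Let $F$ be a $C^1$ vector field on $\mathbb R^d$ that equals $-\tanh\theta$ outside a ball. There is a two-client instance with $r=k$ such that:*

*(a) $\mathcal B$ contains every invertible matrix;*

*(b) the positive definite optimal Gram matrices are parameterized by $\theta\in\mathbb R^d$, and in these coordinates the drift is within $\varepsilon$ of $F$ in $C^1(\mathbb R^d)$.*

*For one such instance and almost every $A^1$, every $0$-accurate server fails to converge for small schedules with $\sum_t\eta_t^2=\infty$.*

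A field on a bounded region can be cut off to the required form. Thus every behavior that survives small $C^1$ perturbations, including a hyperbolic chaotic attractor, occurs in the drift.

## 4 Worked Example

We describe the instance of Theorem 2 for $r=2$. All values in this section come from closed formulas; we report no experiments.

Let $0<\sigma<1$, and let $J$ be the rotation of the plane by $90^\circ$. For $z\in S^1$, put

$$x=z,\qquad y=\big(\sqrt{1/\sigma-1},\,z\big),\qquad Q(z)=xx^\top\oplus yy^\top,$$

$$B=\begin{bmatrix}0&\sqrt\sigma I+J\end{bmatrix}\in\mathbb R^{2\times3},\qquad G=\begin{bmatrix}0&B\\B^\top&0\end{bmatrix}.$$

Let $\mathcal S$ be the affine hull of the matrices $Q(z)$. Choose $Q_0\in\mathcal S$, and let $\Pi$ be the orthogonal projector onto $U^\perp$. The two losses are

$$f_\pm(Q)=\tfrac14\|\Pi(Q-Q_0)\pm G\|^2. \tag{5}$$

The clients have the same features and differ only in their labels. Their disagreement can be made arbitrarily small, since scaling $G$ only rescales slow time.

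Gram aggregation pushes $x$ toward $By$ with strength proportional to $1/\|x\|^2$. It pushes $y$ toward $B^\top x$ with strength proportional to $1/\|y\|^2$. The two pushes turn $z$ in opposite directions, but they do not cancel because $\|x\|\ne\|y\|$. Appendix A.5 shows that the drift has angular speed $K^2\sqrt\sigma(1-\sigma)/2$, and that no server with $\lambda<(1-\sigma)(1+\sigma)^{-3/2}$ can stop it.

| $\sigma$ | Every server fails if $\lambda$ is at most | FLoRG rounds per revolution ($K=1$, $\eta\to0$) |
|---|---|---|
| $0.1$ | $0.78$ | $\approx44/\eta^2$ |
| $0.01$ | $0.975$ | $\approx127/\eta^2$ |
| $0.001$ | $0.997$ | $\approx398/\eta^2$ |

The example also applies to two-factor LoRA with product averaging and a balanced truncated SVD. Apply $f_\pm$ to the symmetric part of the product, and start with factors that are transposes of each other. The local steps and the server preserve this relation. With learning rate $2\eta$, the scheme then coincides with best rank-$r$ truncation in our model.

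## 5 Conclusion

The correction that makes Gram aggregation exact also moves the model along its minimizers, and from rank two onward this motion need not stop. No server can guarantee convergence while improving on the avoidable error of factor averaging by a constant factor. The loss stays nearly optimal throughout, so stationarity bounds cannot detect the effect.

These are worst-case results for clients that run plain gradient descent. We have not shown how strong the drift is in language models. Control variates and adaptive optimizers change the client updates and need a separate analysis.

## A Appendix

### A.1 Proof of Lemma 1

Taylor expansion gives

$$A_n=A-K\eta\nabla g_n+\tbinom K2\eta^2\nabla^2g_n\nabla g_n+O(\eta^3).$$

Averaging yields the formula for $\bar A$. Moreover,

$$\bar Q=\bar A^\top\bar A+\frac1N\sum_n(A_n-\bar A)^\top(A_n-\bar A)=\bar A^\top\bar A+K^2\eta^2\Phi+O(\eta^3).$$

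If $S=AA'^\top$ is invertible, then $\mathsf P(A,A'^\top A')=(SS^\top)^{-1/2}SA'$. This is a factor of $A'^\top A'$, and it equals $A'$ when $S$ is symmetric positive definite.

Take $A'=A-K\eta\nabla g+\eta^2Z$. Its increment is horizontal, so $\mathsf P(A,A'^\top A')=A'$ for small $\eta$. Since $A\Phi_A=A\Phi$, we have $AA'^\top A'=A\bar Q+O(\eta^3)$. The matrix $\mathsf P(A,Q')$ is a smooth function of $A$ and $AQ'$. Hence $A^F=A'+O(\eta^3)$, which is the second expansion.

Put $Q^F=(A^F)^\top A^F$ and $E=\bar Q-Q^F$. The expansions give $E=O(\eta^2)$. Formula (1) gives $AE=0$ and $\mathsf P(A,Q^F)=A^F$.

Let $Q'\succeq0$ have rank at most $r$ and lie within $O(\eta^2)$ of $\bar Q$. For small $\eta$ it has rank $r$, and its aligned factor is $A^F+O(\|Q'-Q^F\|)=A^F+O(\eta^2)$. Because $A^FN_A=O(\eta)$, it follows that $N_A(Q'-Q^F)N_A=O(\eta^3)$. As $E=N_AEN_A$, we obtain

$$\|Q'-\bar Q\|^2=\|Q'-Q^F\|^2+\|E\|^2+O(\eta^5).$$

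Applying this to a best rank-$r$ approximation shows that the minimum in $\mathcal E$ is $\|E\|^2+O(\eta^5)$. Therefore

$$\mathcal E(Q')=\|Q'-Q^F\|^2+O(\eta^5).$$

In particular, FLoRG is $0$-accurate, and $\mathcal E(\bar A^\top\bar A)=K^4\eta^4\|\Phi_A\|^2+O(\eta^5)$.

The output $Q'$ of a $\lambda$-accurate server is thus within $O(\eta^2)$ of $\bar Q$, and

$$\|Q'-Q^F\|\le\lambda K^2\eta^2\|\Phi_A\|+o(\eta^2).$$

Write its aligned factor as $A'+\eta^2\Xi$. Then $\|\Xi\|=O(\eta^{-2}\|Q'-Q^F\|+\eta)$ and $Q'-Q^F=\eta^2(A^\top\Xi+\Xi^\top A)+O(\eta^3)$. The remaining claims follow. ∎

### A.2 Proof of Lemma 2

(a) The gradient flow $\dot A=-AH$ preserves rank. Choose a time $s_0$ at which it is within $\varepsilon/2$ of $A^\infty$. By Lemma 1, the iteration is an Euler scheme for this flow, with steps $K\eta_t$ and local errors $O(\eta_t^2)$. Let $t_0$ be the first round with $K\sum_{t<t_0}\eta_t\ge s_0$. Gronwall's inequality gives $\|A^{t_0}-A^\infty\|\le\varepsilon/2+O(\eta_0)$. Also $\tau_{t_0}=O(\eta_0)$.

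(b) On $\mathcal M$, the Hessian of $g$ is the quadratic form

$$X\mapsto\frac1{2N}\sum_n\|\mathcal L_n(A^\top X+X^\top A)\|^2.$$

By Assumption 2, its kernel is the tangent space. With $s=\|A^t-p^t\|$, we therefore have $e_t\asymp s^2\asymp\|\nabla g(A^t)\|^2$ near the compact set. Taylor's formula gives

$$e_{t+1}\le e_t-K\eta_t\|\nabla g\|^2+O(\eta_t^2s)+O\big((\eta_ts+\eta_t^2)^2\big).$$

Young's inequality now yields the first part of (4).

The nearest-point map is smooth, and its derivative at $A^t$ is $\operatorname{Proj}_{T_{p^t}\mathcal M}+O(s)$. The gradient $\nabla g(A^t)=\nabla^2g(p^t)[A^t-p^t]+O(s^2)$ is normal to $\mathcal M$ up to $O(s^2)$. Hence

$$p^{t+1}-p^t=\eta_t^2\operatorname{Proj}_{T_{p^t}\mathcal M}Y_t+O(\eta_ts^2+\eta_t^2s+\eta_t^4).$$

The bound $2\eta_t^2s\le\eta_ts^2+\eta_t^3$ completes the proof. ∎

We record a consequence. If (4) holds for $a\le t<b$, then induction and telescoping give

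$$e_b\le\max\{e_a,C'\eta_0^2\},\qquad\sum_{a\le t<b}\eta_te_t\le C'\big(e_a+\eta_0(\tau_b-\tau_a)\big). \tag{6}$$

If (4) holds for all large $t$, with $\eta_t\to0$ and $\sum_t\eta_t=\infty$, then $e_t\to0$.

### A.3 Proof of Theorem 1

Choose $T_0$ with $\varphi_{T_0}(A^\infty)\in\operatorname{int}\mathcal R$. The set $\mathcal K=\mathcal R\cup\varphi_{[0,T_0]}(A^\infty)$ is compact and forward invariant. Apply Lemma 2 to a compact neighborhood of $\mathcal K$ in $\mathcal M$, and extend $V$ from there to a Lipschitz field on the ambient space.

In this proof, $o(1)$ refers to $\eta_0\to0$. By Lemma 1, the projection of $Y_t$ is $V(p^t)+O(\sqrt{e_t})+o(1)$. Summing (4) and using (6), we get

$$\Big\|p^b-p^a-\sum_{a\le t<b}\eta_t^2V(p^t)\Big\|\le Ce_a+o(1)(\tau_b-\tau_a)$$

as long as the iterates remain in the neighborhood. On windows of slow length at most $T+T_0+2$, Gronwall's inequality gives

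$$\|p^b-\varphi_{\tau_b-\tau_a}(p^a)\|\le C''(e_a+o(1)). \tag{7}$$

Suppose $p^a$ is close enough to $\mathcal K$ and $e_a$ is small enough. Then the drift orbit of $p^a$ stays close to $\mathcal K$ during the window. Each round moves the iterate by $O(\eta_0)$, so (6) and (7) rule out a first exit from the neighborhood.

Start from Lemma 2(a) with a sufficiently small tolerance. By (7), $p^t\in\mathcal R$ at the first round for which slow time $T_0$ has elapsed since $t_0$. The set $\varphi_{[1,2]}(\mathcal R)$ is a compact subset of $\operatorname{int}\mathcal R$. So if $p^a\in\mathcal R$, then $p^b\in\mathcal R$ at the first round with $\tau_b-\tau_a\ge1$. The first bound in (6) does not deteriorate when iterated. By induction, $p^t$ stays close to $\mathcal K$ and $e_t$ stays small for all $t\ge t_0$. Now (6) and (7) give the tracking claims.

Suppose $V$ has no zero in $\mathcal R$. Since $V$ is horizontal, the Gram velocity $A^\top V+V^\top A$ has no zero there either. By compactness there are $h,c>0$ such that, from any point of $\mathcal R$, the flow changes the Gram matrix by at least $c$ at every time in $[h,2h]$. If $\tau_t\to\infty$, then $p^t\in\mathcal R$ infinitely often. Tracking with a small enough $\varepsilon$ shows that $Q^t$ is not Cauchy. ∎

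### A.4 Instances with a Sphere of Solutions

For $z\in S^d$ and $m\ge1$, let $v(z)=(1,z,z^{\otimes2},\dots,z^{\otimes m})$. Its coordinates are indexed by words $\alpha$ of length at most $m$ in the letters $1,\dots,d+1$.

Let $x=Sv$ and $y=Tv$ for matrices $S,T$ with $T$ invertible. Assume that $\|x\|$ and $\|y\|$ are positive constants on $S^d$. Put

$$A(z)=\begin{bmatrix}x^\top&0&0&0\\0&y^\top&0&0\\0&0&0&I_{r-2}\end{bmatrix},\qquad Q(z)=xx^\top\oplus yy^\top\oplus0\oplus I_{r-2},$$

where the third block of columns may be empty.

Let $\mathcal S$ be the affine hull of the $Q(z)$. Let $G$ be symmetric with $(1,2)$ block $B$, $(1,3)$ block $\Gamma$, their transposes, and zeros elsewhere. Use the losses (5). All elements of $U$ are block diagonal, so $G\in U^\perp$. Hence $H_\pm=\Pi(Q-Q_0)\pm G$ and $\Phi=GQG$.

**Lemma 3.** *The minimizers of $g$ are exactly the matrices $OA(z)$ with $O$ orthogonal, and Assumption 2 holds. For $\xi\perp z$, let $X,\delta x,\delta y$ be the derivatives of $A(z),x,y$ in direction $\xi$. Then $X=A\Lambda$ is horizontal, where*

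$$\Lambda=\frac{\delta x\,x^\top+x\,\delta x^\top}{\|x\|^2}\oplus\frac{\delta y\,y^\top+y\,\delta y^\top}{\|y\|^2}\oplus0\oplus0,$$

*and*

$$\langle D,X\rangle=\tfrac12\langle\Phi,\Lambda\rangle=(x^\top By)\left(\frac{\langle By,\delta x\rangle}{\|x\|^2}+\frac{\langle B^\top x,\delta y\rangle}{\|y\|^2}\right). \tag{8}$$

*Proof.* Every element of $\mathcal S$ has the form $SMS^\top\oplus TMT^\top\oplus0\oplus I$, with $M$ in the affine hull of the $vv^\top$. Such an $M$ satisfies

$$M_{\emptyset,\emptyset}=1,\qquad\sum_iM_{i,i}=1,\qquad M_{\emptyset,\alpha i}=M_{\alpha,i}\quad(|\alpha|<m), \tag{9}$$

where $i$ ranges over letters. Also $\operatorname{tr}(SMS^\top)=\|x\|^2>0$.

If the element is positive semidefinite of rank at most $r$, then $M\succeq0$ has rank one. Write $M=uu^\top$ with $u_\emptyset=1$. By (9), $u=v(z)$ for some $z\in S^d$. This identifies the minimizers, which form an embedded copy of $O(r)\times S^d$.

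Now suppose $A^\top X'+X'^\top A\in U$ at $A=A(z)$, and let $\delta M$ be the corresponding variation of $M$. The quadratic form $A^\top X'+X'^\top A$ vanishes on $\ker A$. Its second block shows that $\delta M$ vanishes as a form on $v^\perp$, so $\delta M=vw^\top+wv^\top$ for some $w$. The homogeneous version of (9) gives

$$w_\emptyset=0,\qquad\sum_iz_iw_i=0,\qquad w_{\alpha i}=w_\alpha z_i+v_\alpha w_i.$$

Thus $w$ is the derivative of $v$ in a tangent direction $\xi$. Then $X'$ differs from the corresponding $X$ by an infinitesimal rotation. This proves Assumption 2.

The constant norms give $\delta x\perp x$ and $\delta y\perp y$. Hence $AX^\top=0$, $X=A\Lambda$ and $N_A\Lambda N_A=0$. The first two diagonal blocks of $\Phi$ are $(By)(By)^\top$ and $(B^\top x)(B^\top x)^\top$, so (2) gives (8). ∎

### A.5 Proof of Theorem 2

Use Lemma 3 with $d=m=1$, an empty third block, and $x,y,B$ from Section 4. Choose $\sigma$ so small that $\lambda<(1-\sigma)(1+\sigma)^{-3/2}$.

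Let $\theta$ be the angle of $z$, and put $\xi=Jz$. Then

$$\delta x=\xi,\qquad\delta y=(0,\xi),\qquad By=\sqrt\sigma z+\xi,\qquad B^\top x=(0,\sqrt\sigma z-\xi).$$

Also $x^\top By=\sqrt\sigma$, $\|x\|^2=1$ and $\|y\|^2=1/\sigma$. It follows that

$$\|X\|^2=2,\qquad\|\Lambda\|^2=2(1+\sigma),\qquad\langle\Phi,\Lambda\rangle=2\sqrt\sigma(1-\sigma).$$

On $\mathcal M$, the function $\rho=\frac12\|AG\|^2=1+\sigma$ is constant. The drift therefore has angular speed $K^2\langle D,X\rangle/\|X\|^2=K^2\sqrt\sigma(1-\sigma)/2$.

Next we bound $\Phi_A$. Let $n$ be a unit vector. Removing from $uu^\top$ its compression to $n^\perp$ leaves a matrix of squared norm $2\langle u,n\rangle^2\|u\|^2-\langle u,n\rangle^4$. Applying this to the two blocks of $\Phi$ gives

$$\|\Phi_A\|^2\le\sigma(2+\sigma)+2\sigma^2(1+\sigma)\le2\sigma(1+\sigma)^2 .$$

Consequently,

$$\langle\Phi,\Lambda\rangle-\lambda\|\Phi_A\|\|\Lambda\|\ge2\sqrt\sigma\big(1-\sigma-\lambda(1+\sigma)^{3/2}\big)=:8\gamma>0. \tag{10}$$

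Since $\mathcal M$ is compact, Lemma 2 and (6) keep the iterates arbitrarily close to it for all $t\ge t_0$. At $p\in\mathcal M$, the tangential projection of a matrix $Y$ changes the angle at the rate

$$\frac{\langle Y,p\Lambda\rangle}{\|X\|^2}=\tfrac14\langle p^\top Y+Y^\top p,\Lambda\rangle.$$

Substitute $Y_t=K^2D+\binom K2\nabla\rho+\Xi_t$. The term $\nabla\rho(p^t)$ contributes nothing. By (3), Cauchy–Schwarz and (10), the rate is at least $2\gamma K^2$, up to an error that vanishes as $e_t,\eta_t\to0$. For small schedules it is therefore at least $\gamma$.

Let $\theta_t$ be the angle of $p^t$, lifted to $\mathbb R$ along the iteration. By (4) and (6),

$$\theta_t-\theta_{t_0}\ge(\gamma-C\eta_0)(\tau_t-\tau_{t_0})-Ce_{t_0}.$$

The increments of $\theta_t$ are $O(\eta_t)$. If $\tau_t\to\infty$, then $\theta_t\to\infty$, so $Q^t$ winds infinitely often. If also $\eta_t\to0$, then both $e_t$ and the increments tend to zero. This proves (a).

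If $\sum_t\eta_t^2<\infty$, then $e_t\to0$, and (4) and (6) give $\sum_t\|p^{t+1}-p^t\|<\infty$. This proves (b).

For $K=1$, factor averaging is $A^{t+1}=A^t-\eta_t\nabla g(A^t)$. Near $A^\infty$, the calculation in A.2 gives $e_{t+1}\le(1-c\eta_t)e_t$. Hence

$$\|A^{t+1}-A^t\|\le C\eta_t\sqrt{e_t}\le C'(\sqrt{e_t}-\sqrt{e_{t+1}}).$$

The path after $t_0$ has length at most $C'\sqrt{e_{t_0}}$. It therefore remains near $A^\infty$ and converges to a minimizer. ∎

### A.6 Proof of Theorem 3

(a) Write $A=a^\top$, and let $w^\top$ be tangent to $\mathcal M$. Then $w^\top=A\Lambda$ for

$$\Lambda=\frac{wa^\top+aw^\top}{\|a\|^2}-\frac{\langle a,w\rangle\,aa^\top}{\|a\|^4}.$$

Since $H_n\in U^\perp$ and $wa^\top+aw^\top\in U$, we have $w^\top H_na=0$. Thus (2) gives

$$\langle D,w^\top\rangle=-\frac{\kappa\langle a,w\rangle}{2\|a\|^4}.$$

This is the derivative of $\kappa/(4\|a\|^2)$ in direction $w$.

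(b) Use Lemma 3 with $m=\deg F+1$, $x=v$ and $y=2v$. Let $w$ be the derivative of $v$ in direction $\xi\perp z$. Then $\|v\|^2=\mu$ and $\|w\|^2=\nu\|\xi\|^2$, where $\mu=m+1$ and $\nu=m(m+1)/2$.

Let $\mathbf e$ be the coordinate vector of the empty word. Take $B=\frac12\mathbf e\mathbf e^\top+\Omega$ with $\Omega$ skew-symmetric. Then $x^\top By=1$ and $\mathbf e^\top w=0$, so (8) gives

$$\langle D,X\rangle=\frac3{2\mu}\,w^\top\Omega v,\qquad\|X\|^2=5\nu\|\xi\|^2. \tag{11}$$

Polynomials $P,P'$ of degree at most $m$ can be written as $P=\langle a,v\rangle$ and $P'=\langle b,v\rangle$. The choice $\Omega=ba^\top-ab^\top$ makes $w^\top\Omega v=(P\,dP'-P'\,dP)(\xi)$. Now

$$2F_i\,dz_i=(F_i\,dz_i-z_i\,dF_i)+d(z_iF_i),$$

and both terms on the right have this form, the second with $P=1$. By linearity, we can choose $\Omega$ so that $w^\top\Omega v=\frac{10}3\mu\nu\langle F(z),\xi\rangle$. By (11), the tangential projection of $D$ is then $\dot z=F(z)$.

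It remains to remove the term $\nabla\rho$. For a large constant $c$, choose a square matrix $\Gamma$ with $\Gamma\Gamma^\top=cI-BB^\top-4B^\top B$. This does not affect (8). On $\mathcal M$,

$$2\rho=\|B^\top x\|^2+\|\Gamma^\top x\|^2+\|By\|^2=c\mu$$

is constant. The drift is therefore $\dot z=K^2F(z)$. ∎

### A.7 Proof of Theorem 4

**Step 1: A dense cone of differential forms.** Identify vector fields on the cube $[-1,1]^d$ with $1$-forms. For affine functions $\ell,\ell'$ that are positive on the cube, put

$$\omega_{\ell,\ell'}=K^2\ell'\,d\log\ell+K(K-1)\,d\ell'.$$

We claim that positive combinations of these forms are dense in $C^1$. By the Hahn–Banach theorem, it suffices to show that a continuous functional $\psi$ that is nonnegative on all of them is zero.

Take $\ell'=1$ and $\ell=1+su$ with $u$ linear. Letting $s\to0$ from both sides gives $\psi(du)=0$. So $\psi$ annihilates constant forms, and $\psi(\ell'\,d\log\ell)\ge0$ for all admissible $\ell,\ell'$.

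Suppose $\psi$ annihilates the forms whose coefficients have degree less than $m$, where $m\ge1$. For a small linear function $u'$ and $s\downarrow0$,

$$0\le\psi\big((1+u')\,d\log(1+su)\big)=(-1)^{m-1}s^m\,\psi(u'u^{m-1}du)+O(s^{m+1}).$$

Changing the sign of $u'$ shows that $\psi(u'u^{m-1}du)=0$. Powers of linear functions span the homogeneous polynomials. Hence $\psi(z_i\,dP)=0$ for homogeneous $P$ of degree $m$. Taking $u'$ proportional to $u$ also gives $\psi(dP')=0$ for homogeneous $P'$ of degree $m+1$.

The identity $P\,dz_i=d(z_iP)-z_i\,dP$ completes the induction. Polynomial forms are dense in $C^1$, so $\psi=0$.

**Step 2: The instance.** The field $\hat F(z)=F(\operatorname{artanh}z)$ equals $-z$ near the boundary of the cube, so it is $C^1$ on the closed cube. Approximate it in $C^1$ by a finite sum $\sum_jc_j\omega_{\ell_j,\ell_j'}$ with $c_j>0$.

For small $\delta>0$, let $Q(z)=\operatorname{diag}(q_i(z))$. Its diagonal consists of the $2d$ entries $(1\pm z_l)/2$ and one pair $(\delta^2\ell_j,\ \delta\ell_j')$ for each $j$. Let $G$ have the block $\sqrt{c_j/\delta}\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ on pair $j$ and zeros elsewhere.

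Use the losses (5) with $\mathcal S=\{Q(z):z\in\mathbb R^d\}$, $Q_0=Q(0)$ and $r=k$. The space $U$ consists of diagonal matrices, so $G\in U^\perp$. The matrix $Q(z)$ is positive definite exactly on the open cube. Assumption 2 holds because $A\mapsto A^\top A$ is a submersion at invertible matrices.

At $A=Q(z)^{1/2}$, the horizontal tangent vectors are $X=A\Lambda$ with $\Lambda=\operatorname{diag}(dq_i/(2q_i))$. They satisfy $\|X\|^2=\frac14\sum_idq_i^2/q_i$. This is one quarter of the Hessian form of

$$h(z)=\sum_i(q_i\log q_i-q_i).$$

On $\mathcal M$, the matrix $\Phi=GQG$ has the entries $(c_j\ell_j',\ \delta c_j\ell_j)$ on pair $j$, and $\rho=\frac12\operatorname{tr}(G^2Q)$. By (2), the coordinate $\theta=\nabla h(z)$ evolves according to

$$\dot\theta=K^2\sum_i\Phi_{ii}\,d\log q_i+K(K-1)\,d\operatorname{tr}(G^2Q)=\sum_jc_j\big(\omega_{\ell_j,\ell_j'}+\delta\,\omega_{\ell_j',\ell_j}\big).$$

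Moreover, $\theta=\operatorname{artanh}z+b(z)$, where $\|b\|_{C^1}=O(\delta|\log\delta|)$ on the closed cube. The map $z\mapsto\theta$ is proper and is the gradient of a function with positive definite Hessian. It is therefore a diffeomorphism from the open cube onto $\mathbb R^d$.

The identity $z=\tanh(\theta-b(z))$ and its derivative show that $z(\theta)\to\tanh\theta$ in $C^1(\mathbb R^d)$ as $\delta\to0$. This proves (b).

**Step 3: Every invertible initialization.** Under the gradient flow, $\dot Q=-(HQ+QH)$ with $H=\Pi(Q-Q_0)$. Because $U$ and $Q_0$ are diagonal, $H$ and $Q$ have the same off-diagonal entries. For $P=Q^{-1}$ we have $\dot P=HP+PH$, so

$$\dot P_{ii}=2\big(H_{ii}P_{ii}+1-Q_{ii}P_{ii}\big)\le2H_{ii}P_{ii},$$

where we used $Q_{ii}P_{ii}\ge1$. Consequently, the function

$$\Psi(Q)=\operatorname{tr}Q+\sum_iq_i(0)\log P_{ii}$$

satisfies $\dot\Psi\le-2\langle H,Q-Q_0\rangle=-2\|H\|^2$.

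Write $\Psi$ as

$$\sum_i\big(Q_{ii}-q_i(0)\log Q_{ii}\big)+\sum_iq_i(0)\log(Q_{ii}P_{ii}).$$

The second sum is nonnegative. So a bound on $\Psi$ bounds each $Q_{ii}$ above and away from zero, and then bounds each $P_{ii}$. The trajectory therefore stays in a compact subset of the positive definite cone.

Now $g-\min g=\frac14\|H\|^2$ and $\dot g=-\|AH\|^2\le-\lambda_{\min}(Q)\|H\|^2$. Thus $H$ decays exponentially, and $A$ converges exponentially to a point of $\mathcal M$. This proves (a).

**Step 4: Almost every initialization fails.** Take $d=2$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Put

$$F(\theta)=\chi(\|\theta\|)\big((1-\|\theta\|^2)\theta+J\theta\big)-\big(1-\chi(\|\theta\|)\big)\tanh\theta.$$

For small $\varepsilon$, the drift inherits three properties of $F$.

1. The annulus $\frac12\le\|\theta\|\le\frac32$ is trapping and contains no zero of the field.
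2. The radial speed is bounded above by a negative constant on $\|\theta\|\ge\frac32$.
3. On the disc $\|\theta\|\le\frac12$, the symmetric part of the Jacobian is at least $I/8$. For $F$ itself it is at least $I/4$.

By the third property, distinct orbits separate exponentially while both remain in the disc. So at most one point $\theta^*$ has a forward orbit contained in the disc. Every other orbit reaches the interior of the annulus. Theorem 1 gives non-convergence unless $A^\infty$ has coordinate $\theta^*$.

It remains to show that this exceptional set is null. Let $Q^*$ be the Gram matrix with coordinate $\theta^*$. The linearization of the $Q$-flow at $Q^*$ is

$$\Delta\mapsto-\big((\Pi\Delta)Q^*+Q^*(\Pi\Delta)\big).$$

This is the composition of $-\Pi$ with a positive definite operator. It has two zero eigenvalues, and all the others are negative. By Step 3, positive definite orbits that converge to $Q^*$ do so exponentially. The strong stable manifold theorem places them in an immersed submanifold of codimension two. Its preimage under the submersion $A\mapsto A^\top A$ has measure zero, as does the set of singular matrices. ∎
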